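\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wsup}{\hat w_{\mathrm{sup}}}

\title{Is a Supervised Analysis Enough for\\ Unsupervised Adversarial Training?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uesato et al.\ showed that, in a $d$-dimensional Gaussian model, one labeled
example and $O(\epsilon^2\sqrt d)$ unlabeled examples suffice to learn a
classifier that withstands $\ell_\infty$ perturbations of size $\epsilon$.
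Their estimator is a sum of pseudo-labeled points. This sum is not Gaussian,
and existing proofs spend most of their effort estimating it. We give a short
proof that avoids such estimates. For each fixed set of potential labeling
mistakes, either the set is large and unlikely to occur, or the corresponding
sum is a Gaussian vector covered by the supervised analysis. The proof uses
one elementary lemma twice. It also lowers the constant in the sample
complexity from $256$ to $1$ and the robust error from $1\%$ to $e^{-32}$,
with a smaller failure probability.
\end{abstract}

\section{Introduction}

An accurate classifier can often be defeated by a very small change to its
input~\cite{szegedy}. Schmidt et al.~\cite{schmidt} identified a statistical
reason why this is hard to prevent. In their Gaussian model, one labeled
example is enough for high accuracy, while robustness to $\ell_\infty$
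perturbations of size $\epsilon$ takes $\Omega(\epsilon^2\sqrt d/\log d)$
examples. Uesato et al.~\cite[Theorem~1]{uesato} proved that the additional
examples need no labels. Their method, Unsupervised Adversarial Training with
Fixed Targets (UAT-FT), guesses the missing labels using the one labeled
example, and then adds up the points with the guessed signs.

With the true signs, this sum would be Gaussian and easy to analyze. A guessed
sign, however, depends on the noise in the point that it multiplies. Previous
proofs therefore develop separate estimates for the signal and the noise in a
non-Gaussian sum.

Our observation is that the supervised analysis already suffices. With $m$
unlabeled points, there are $2^m$ possibilities for the set of wrong guesses.
A fixed large set is very unlikely to occur. Flipping the true labels on a
fixed small set leaves a Gaussian sum with at least half of the original mean,
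which is very unlikely to give a bad classifier. Both probabilities are far
below $2^{-m}$, so we can add them over all sets.

\medskip\noindent
\textbf{Contributions.}
\textbf{(i)} In Section~\ref{sec:model}, we state the theorem of Uesato et al.\
for the same estimator and the same parameter range, in every dimension, with
better constants.
\textbf{(ii)} In Appendix~\ref{app:proof}, we prove it in about a page, using
only Markov's inequality and basic properties of Gaussian vectors.

\section{Related Work}

\noindent
\textbf{Supervised robust learning.}
The model and the analysis of the labeled sample mean are due to Schmidt et
al.~\cite{schmidt}. Our Lemma~\ref{lem:gaussian} is a version of their
supervised upper bound, and its last step is the margin calculation of their
Lemma~20. We prove it in full, with a failure probability that decays
exponentially in the sample size, as our application requires.

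\medskip\noindent
\textbf{Self-training in Gaussian models.}
The closest works are \cite{uesato} and the concurrent paper of Carmon et
al.~\cite{carmon}. The first bounds the norm of the pseudo-labeled sum, bounds
its inner product with the true mean, and divides. The second studies the same
estimator under a different scaling. It shows that the pseudo-labels correlate
with the labels, controls the noise weighted by the pseudo-labels, and deduces
a bound on the expected robust error in sufficiently high dimension. Oymak and
Gulcu~\cite{oymak} give sharp two-sided bounds on the angle between the
estimator and the true mean. These two analyses allow less accurate base
classifiers than \cite{uesato} does, and we do not claim to recover them. Deng
et al.~\cite{deng} treat shifted unlabeled data at the cost of a factor
$\log d$. Zhai et al.~\cite{zhai} use a different, spectral estimator with
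order $d$ unlabeled points.

\medskip\noindent
\textbf{Union bounds over labelings.}
Enumerating labelings is a familiar device. Uesato et al.\ themselves take a
union bound over all sign vectors within their norm estimate, and that step is
the starting point for our argument. In clustering, Lu and
Zhou~\cite[Lemma~7.1]{lu} bound noise sums uniformly over subsets of the
sample, and Lederman et al.~\cite{lederman} analyze fixed partitions before
taking a union bound. What changes here is the event to which the device is
applied. We apply it to the failure of the final classifier, which removes the
need for intermediate estimates on the pseudo-labeled sum.

\section{Unsupervised Adversarial Training with Fixed Targets}

\noindent
\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm. A vector $w\in\RR^d$ defines the
classifier $f_w(x)=\operatorname{sign}\ip{w}{x}$, where
$\operatorname{sign}0=1$.

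\medskip\noindent
\textbf{Robust error.}
For a fresh test example $(x,y)$, let
\[
\err_\epsilon(w)=\PP_{(x,y)}\bigl(f_w(x')\ne y
\text{ for some $x'$ with }\|x'-x\|_\infty\le\epsilon\bigr).
\]
In particular, $\err_0(w)$ is the ordinary classification error.

\subsection{Theoretical model}
\label{sec:model}

\begin{definition}[Gaussian model \cite{schmidt}]
An example $(x,y)$ follows the $(\theta^*,\sigma)$-Gaussian model if $y$ is
uniform on $\{\pm1\}$ and, given $y$, the point $x\in\RR^d$ has law
$\cN(y\theta^*,\sigma^2I)$.
\end{definition}

We will only use the consequence that $yx\sim\cN(\theta^*,\sigma^2I)$.

\begin{definition}[Gaussian UAT-FT \cite{uesato}]
\label{def:uat}
Take independent examples $(x_i,y_i)$, $1\le i\le n+m$, and hide the labels
with indices in $U=\{n+1,\dots,n+m\}$. The base estimator, the pseudo-labels
and the UAT-FT estimator are, respectively,
\[
\wsup=\sum_{i=1}^n y_ix_i,\qquad
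\hat y_i=f_{\wsup}(x_i)\quad(i\in U),\qquad
\hat w=\sum_{i\in U}\hat y_ix_i .
\]
\end{definition}

\begin{theorem}
\label{thm:main}
In the Gaussian model, suppose that $\|\theta^*\|=\sqrt d$ and
$0<\sigma\le\frac1{32}d^{1/4}$. Let $0\le\epsilon\le\frac14$ and $n,m\ge1$. If
\[
m\ge\epsilon^2\sqrt d,
\]
then $\err_\epsilon(\hat w)\le e^{-32}$ with probability at least
$1-2e^{-8n\sqrt d}-e^{-6m}$ over the training data.
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The case $n=1$ gives Theorem~1 of
\cite{uesato}, and Corollary~\ref{cor:original} checks that it also gives the
quantitative form in their appendix. The range $\epsilon\le\frac14$ is the one
in that appendix, although their main text leaves it implicit. Some
restriction is necessary. If $\theta^*=(1,\dots,1)$ and $\epsilon\ge1$, an
adversary can replace $x$ by $x-y\theta^*$, which is independent of $y$.

\subsection{Discussion}

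\noindent
\textbf{Comparison to earlier proofs.}
The proof in \cite{uesato} passes through eight lemmas. It uses tail bounds
for the $\ell_2$ and $\ell_1$ norms of a Gaussian vector and for a binomial
variable, imports two results from \cite{schmidt}, and treats two ranges of
$\epsilon$ separately. Like the analyses in \cite{carmon,oymak}, it needs one
argument for the base classifier and another for the self-trained classifier.
Here a single lemma about Gaussian vectors serves for both, and the dependence
between pseudo-labels and data is handled by the inequality
$\PP(A\cap B)\le\min\{\PP(A),\PP(B)\}$.

\medskip\noindent
\textbf{Other base classifiers.}
Our proof uses the base classifier only through its error $p$. For any fixed
base classifier, linear or not, the large sets in~\eqref{eq:sum} contribute at
most $(2p^{1/4})^m$ and the small sets at most $e^{-6m}$. When $p\le0.01$, the
failure probability is thus at most $0.64^m+e^{-6m}$. This recovers the
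intermediate result of \cite{uesato} for arbitrary base classifiers of accuracy
above $99\%$.

\section{Conclusion}

In the setting of Uesato et al., the guarantee for unlabeled data follows from
the analysis for labeled data. The supervised estimator fails so rarely, even
with a fixed quarter of its labels flipped, that one can afford to account for
every possible set of mistakes separately.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Throughout, $\|\theta^*\|=\sqrt d$ and $0<\sigma\le\frac1{32}d^{1/4}$.

\subsection{Preliminaries}

For $g\sim\cN(0,I_d)$ and a fixed unit vector $u$, Markov's inequality gives
\begin{align}
\PP(\ip{g}{u}\le-s)&\le e^{-s^2}\,\EE e^{-s\ip{g}{u}}=e^{-s^2/2}
&&(s\ge0),\label{eq:linear}\\
\PP(\|g\|\ge2s)&\le e^{-s^2}\,\EE e^{\|g\|^2/4}=e^{-s^2}2^{d/2}\le e^{-s^2/2}
&&(s\ge\sqrt d).\label{eq:norm}
\end{align}

A sum of $k$ terms $y_ix_i$ has law $\cN(k\theta^*,k\sigma^2I)$. The following
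lemma says that such a vector gives a robust classifier even if half of its
mean is lost.

\begin{lemma}
\label{lem:gaussian}
Let $0\le\epsilon\le\frac14$, $k\ge\max\{1,\epsilon^2\sqrt d\}$ and $a\ge k/2$.
If $w\sim\cN(a\theta^*,k\sigma^2I)$, then
\[
\PP\bigl(\err_\epsilon(w)>e^{-32}\bigr)\le2e^{-8k\sqrt d}.
\]
\end{lemma}

\begin{proof}
Put $u=\theta^*/\sqrt d$, $t=4\sqrt k\,d^{1/4}$ and
$\tau=\epsilon+8\sigma/\sqrt d$. Dividing $w$ by $\sigma\sqrt k$ does not
change $f_w$, so we may take $w=ru+g$, with $g\sim\cN(0,I)$ and
$r=a\sqrt d/(\sigma\sqrt k)$. The hypotheses give
\[
r\ge4t,\qquad
0<\tau\le\tfrac12,\qquad
\tau\sqrt d\le\sqrt k\,d^{1/4}+\tfrac14d^{1/4}\le t/2 .
\]
Apply \eqref{eq:linear} with $s=t$, and \eqref{eq:norm} with
$s=t/(2\tau)\ge\max\{t,\sqrt d\}$. Except with probability at most
$2e^{-t^2/2}=2e^{-8k\sqrt d}$, we have $\ip{g}{u}>-t$ and $\tau\|g\|<t$, and
hence
\[
\ip{w}{u}>r-t\ge r/2+t>\tau\|w\|.
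\]
Fix such a $w$. It is nonzero and satisfies
$\ip{w}{\theta^*}>(\epsilon\sqrt d+8\sigma)\|w\|$.

For a test example, write $yx=\theta^*+\sigma z$ with $z\sim\cN(0,I)$. Every
allowed perturbation has $\|x'-x\|\le\epsilon\sqrt d$, so
\[
y\ip{w}{x'}\ge\ip{w}{\theta^*}+\sigma\ip{w}{z}-\epsilon\sqrt d\,\|w\|
>\sigma\bigl(8\|w\|+\ip{w}{z}\bigr).
\]
A mistake therefore requires $\ip{z}{w/\|w\|}<-8$, which has probability at
most $e^{-32}$ by \eqref{eq:linear}.
\end{proof}

\subsection{Main Proof}

We apply Lemma~\ref{lem:gaussian} first to the labeled examples, and then to
the unlabeled examples with a fixed set of labels flipped.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\wsup\sim\cN(n\theta^*,n\sigma^2I)$, Lemma~\ref{lem:gaussian} with
$k=a=n$ and radius $0$ shows that $p=\err_0(\wsup)\le e^{-32}$, except with
probability at most $2e^{-8n\sqrt d}$. Condition on labeled examples for which
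this holds. The examples indexed by $U$ keep their joint law, and each is
mislabeled independently with probability $p$.

Let $M=\{i\in U:\hat y_i\ne y_i\}$ be the set of mistakes. For each
\emph{fixed} $S\subseteq U$, define
\[
w_S=\sum_{i\in U\setminus S}y_ix_i-\sum_{i\in S}y_ix_i
\;\sim\;\cN\bigl((m-2|S|)\theta^*,\,m\sigma^2I\bigr).
\]
This law involves no conditioning on $M$. As $\hat w=w_M$,
\begin{equation}
\label{eq:sum}
\PP\bigl(\err_\epsilon(\hat w)>e^{-32}\bigr)
=\sum_{S\subseteq U}
\PP\bigl(M=S\ \text{ and }\ \err_\epsilon(w_S)>e^{-32}\bigr).
\end{equation}
We bound each term by keeping just one of its two events.
\begin{itemize}
\item If $|S|>m/4$, the first event has probability at most
$p^{|S|}\le e^{-8m}$.
\item If $|S|\le m/4$, the second event has probability at most
$2e^{-8m\sqrt d}\le2e^{-8m}$, by Lemma~\ref{lem:gaussian} with $k=m$ and
$a=m-2|S|\ge m/2$.
\end{itemize}
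The sum is therefore at most $2^{m+1}e^{-8m}\le e^{-6m}$. Adding the
probability $2e^{-8n\sqrt d}$ excluded at the start proves the theorem.
\end{proof}

It remains to compare with the explicit statement in \cite{uesato}.

\begin{corollary}
\label{cor:original}
Let $n=1$. Suppose either that $0\le\epsilon\le\frac14d^{-1/4}$ and $m\ge100$,
or that $\frac14d^{-1/4}\le\epsilon\le\frac14$ and
$m\ge256\,\epsilon^2\sqrt d$. Then $\err_\epsilon(\hat w)\le0.01$, except with
probability at most $e^{-6\sqrt d/5}+0.996^m$.
\end{corollary}

\begin{proof}
In both cases $\epsilon\le\frac14$ and $m\ge\epsilon^2\sqrt d$, so
Theorem~\ref{thm:main} applies. Moreover, $e^{-32}\le0.01$,
$2e^{-8\sqrt d}\le e^{-6\sqrt d/5}$ and $e^{-6}\le0.996$.
\end{proof}

These are the hypotheses of the final corollary of \cite{uesato}. The failure
probability there consists of the two terms above and two further exponential
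terms. (The last is printed with a minus sign, but it comes from a union bound
and should be added.) Corollary~\ref{cor:original} therefore implies that
result.

\end{document}
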